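# Mixing Cauchy and Gaussian Components Can Nearly Double the Number of Peaks of a One-Dimensional Spectral Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral mixture kernels are considered interpretable because each component is expected to account for at most one peak of the spectral density. In one dimension this count is correct when all components are Gaussian, and also when all are Cauchy. We show that it fails when the two are combined. With positive weights and freely chosen locations and scales, $n\ge1$ Gaussian and $c\ge1$ Cauchy components can produce more than $n+c$ peaks as soon as $n+c\ge4$. The maximum number of peaks lies between $(2-(25/26)^c)n-51$ and $(2c+1)n+2c-1$. A single Cauchy component can therefore create a surplus of order $n$, and this order is optimal. Suitably divided between the two shapes, $Q$ components can produce $2Q-O(\log Q)$ peaks. More generally, $(2-o(1))(n+c)$ peaks are attainable whenever $c\to\infty$ with $c=O(n)$. All local maxima are counted, however faint. The exact maximum remains open.

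**Keywords:** Spectral Mixture Kernel, Modes of Mixtures, Gaussian Quadrature

## 1 Introduction

Fitting a spectrum by a sum of bell-shaped curves is a standard way to explain it. In Gaussian process modeling, Wilson and Adams (2013) [1] turned this practice into a kernel by taking the spectral density to be a Gaussian mixture. Zhang et al. [2] added Cauchy components and used the resulting kernel for catalyst optimization. One advantage they list is that the location parameters identify the frequency modes. This raises a basic question: can the spectrum have more peaks than the kernel has components?

For a single shape, the question has a long history. Silverman (1981) [3] showed that Gaussian smoothing on the line never creates modes. Carreira-Perpiñán and Williams (2003) [4] used this principle to prove that $n$ univariate Gaussians have at most $n$ modes. In higher dimensions even Gaussians violate that bound; see Améndola et al. (2020) [5] and Nguyen (2026) [6]. We therefore work on the line. For Cauchy densities, Došlá (2009) [7] studied two components. The bound of $c$ modes for $c$ components is a case of the one-dimensional point-charge conjecture of Gabrielov et al. (2007) [8], and it also holds (Proposition 1). We know of no earlier count for mixtures containing both shapes.

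Here we show that the combined family breaks the rule that each family obeys. Four components are enough to produce an extra peak, and large mixtures can have nearly two peaks per component. Our constructions first spend some components on an extremely flat maximum. Under magnification, this maximum acts as a polynomial whose lower coefficients are free. Modulo such a polynomial, a Cauchy component of positive weight can behave as though its weight were negative. It can then cancel Gaussian components to high order.

## 2 Results

### 2.1 Mixtures of a single shape

In one dimension, the kernel of [2] is

$$k(\tau)=\sum_{q=1}^{n}w_q^g\,e^{-2\pi^2\sigma_q^2\tau^2}\cos(2\pi\mu_q\tau)+\sum_{q=1}^{c}w_q^c\,e^{-2\pi\gamma_q|\tau|}\cos(2\pi x_q\tau).$$

Its spectral density is $(f(x)+f(-x))/2$, where

$$f(x)=\sum_{q=1}^{n}\frac{w_q^g}{\sqrt{2\pi}\,\sigma_q}e^{-(x-\mu_q)^2/(2\sigma_q^2)}+\sum_{q=1}^{c}\frac{w_q^c}{\pi}\,\frac{\gamma_q}{(x-x_q)^2+\gamma_q^2}.$$

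All weights and scales are positive. We call $f$ an *$(n,c)$-mixture* and its local maxima *peaks*. Let $M(n,c)$ be the largest number of peaks of an $(n,c)$-mixture.

Peaks persist under small uniform perturbations. Translating $f$ far to the right therefore gives a symmetrized density with at least as many peaks at positive frequencies. Likewise, placing two mixtures far apart gives

$$M(n+n',c+c')\ge M(n,c)+M(n',c'). \tag{1}$$

In particular, every added component can add a peak, and $M(n,c)\ge n+c$.

**Proposition 1** *For $n,c\ge1$, we have $M(n,0)=n$ and $M(0,c)=c$.*

This is the baseline, and we do not claim it as new. Appendix A gives the attribution, and Appendix B includes a proof.

### 2.2 Surplus peaks in small mixtures

**Theorem 2** *If $n,c\ge1$ and $n+c\ge4$, then $M(n,c)\ge n+c+1$.*

For example, the default mixture in [2] has one Gaussian and six Cauchy components. In one dimension it can have eight peaks.

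### 2.3 Few Cauchy components

**Theorem 3** *For all $n,c\ge1$,*

$$\Big(2-\big(\tfrac{25}{26}\big)^{c}\Big)n-51\ \le\ M(n,c)\ \le\ (2c+1)n+2c-1.$$

For each fixed $c\ge1$, the surplus $M(n,c)-(n+c)$ thus has exact order $n$ as $n\to\infty$. Taking $c=\lceil\log_{26/25}Q\rceil$ and $n=Q-c$ gives mixtures of $Q$ components with at least $2Q-O(\log Q)$ peaks.

### 2.4 Other proportions of Cauchy and Gaussian components

**Theorem 4** *For each integer $b\ge1$ there is an integer $m_b\ge1$ such that*

$$M(n,\,bn+m_b)\ge 2bn+m_b\qquad\text{for all }n\ge1.$$

*Consequently:*

*a) $M(1,c)-c\to\infty$ as $c\to\infty$;*

*b) if $c\to\infty$ and $c=O(n)$, then $M(n,c)\ge(2-o(1))(n+c)$.*

Part b) covers every fixed proportion of the two shapes other than the two pure cases.

## 3 Discussion

### 3.1 Height of the surplus peaks

The peaks we construct sit on a very large, nearly constant background. We do not claim that they occur in kernels fitted to data.

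Some restriction on their height is unavoidable. Suppose $a<x<b$ and $f(x)>f(a)+f(b)$. A nonnegative function that is monotone on $[a,b]$ cannot satisfy this inequality, so some component is centered in $(a,b)$. Hence at most $n+c$ disjoint intervals contain such a pronounced peak. The interpretation in [2] is safe for these peaks, but the total number of modes is not a lower bound on the number of components.

### 3.2 Remaining gaps

Theorem 3 determines the order of $M(n,c)$ when either argument is fixed. When $n$ and $c$ are comparable, our lower bound is linear and our upper bound is quadratic. We do not know whether $M(n,c)=O(n+c)$, or whether the factor two can be exceeded. We also leave open whether three components can produce four peaks.

## 4 Conclusion

On the line, Gaussian mixtures and Cauchy mixtures each have at most one peak per component. Mixtures containing both shapes can exceed that count from four components onward. A logarithmic number of Cauchy components already allows asymptotically two peaks per component.

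## 5 Method Overview

### 5.1 Local limits and stored peaks

We repeatedly magnify a small part of a mixture, keeping track of the peaks left outside the window.

An *$R$-bump* of a function is a compact interval, disjoint from $[-R,R]$, containing a point where the function exceeds both endpoint values by at least $R$. Several bumps are always required to be pairwise disjoint.

Let $\mathcal L(n,c,s)$ be the set of continuous $h:\mathbb R\to\mathbb R$ with the following property. For every $R>0$, there are an $(n,c)$-mixture $f$ and a constant $C$ such that

- $|f-C-h|\le1/R$ on $[-R,R]$, and
- $f$ has $s$ $R$-bumps.

The $(0,0)$-mixture is the zero function.

**Lemma 5**

*a) The set $\mathcal L(n,c,s)$ is invariant under $h(x)\mapsto\alpha h(\beta x+\tau)+C$ for $\alpha,\beta>0$. Adding a Gaussian or a Cauchy component maps it into $\mathcal L(n+1,c,s)$ or $\mathcal L(n,c+1,s)$, respectively.*

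*b) Let $h_\nu\in\mathcal L(n,c,s)$ converge locally uniformly to $h$. Suppose that, for each $R$, all sufficiently late $h_\nu$ have $s'\ge0$ $R$-bumps. Then $h\in\mathcal L(n,c,s+s')$.*

*c) If $h\in\mathcal L(n,c,s)$ has $p$ strict local maxima, then $M(n,c)\ge p+s$.*

*Proof* For a), both families are invariant under these changes of scale and location, and each component is bounded. It suffices to apply the definition with a larger $R$.

For b), fix $R$. Choose $h_\nu$ within $1/(2R)$ of $h$ on $[-R,R]$ and having $s'$ $(R+1)$-bumps. Apply the definition to $h_\nu$ with $R'\ge2R+2$ so large that $[-R',R']$ contains those bumps. The resulting mixture inherits $s'$ $R$-bumps and has $s$ more outside $[-R',R']$.

For c), enclose the maxima in disjoint intervals on which $h$ is larger somewhere inside than at both ends. Then take $R$ large. □

For even $k$, let $\mathcal P_k$ be the set of real polynomials of degree $k$ with negative leading coefficient. We say that $(n,c)$ *realizes* $(m,s)$ if $\mathcal P_{2m}\subset\mathcal L(n,c,s)$. Thus $(0,0)$ realizes $(0,0)$. Some member of $\mathcal P_{2m}$ has $m$ strict local maxima, so

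$$(n,c)\text{ realizes }(m,s)\quad\Longrightarrow\quad M(n,c)\ge m+s. \tag{2}$$

### 5.2 Magnification

**Lemma 6** *Let $k<k'$ be even and nonnegative. Let $B_u(x)$ be jointly real-analytic in a parameter $u$ and in $x$, with Taylor coefficients $b_j(u)$ at $x=0$. Suppose that at $u_*$*

$$b_k>0,\qquad b_j=0\quad(k<j<k'),\qquad b_{k'}\ne0,$$

*and that $u\mapsto(b_j(u))_{k<j<k'}$ has surjective derivative there. Let $T=\sum_{j\le k'}T_jx^j$ satisfy $\alpha:=T_{k'}/b_{k'}(u_*)>0$. Then there are $P_\delta\in\mathcal P_k$ and $u_\delta\to u_*$ such that*

$$\alpha\,\delta^{-k'}(P_\delta+B_{u_\delta})(\delta x)\to T(x)$$

*locally uniformly as $\delta\downarrow0$.*

*Proof* By the implicit function theorem, choose $u_\delta\to u_*$ with $b_j(u_\delta)=T_j\delta^{k'-j}/\alpha$ for $k<j<k'$. Put

$$P_\delta(x)=\sum_{j\le k}\big(T_j\delta^{k'-j}/\alpha-b_j(u_\delta)\big)x^j.$$

Its leading coefficient is negative for small $\delta$. Taylor's theorem gives the convergence. □

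**Lemma 7** *If $(n,c)$ realizes $(m,s)$, then both $(n+1,c)$ and $(n,c+1)$ realize $(m+1,s)$.*

*Proof* Put $k=2m$, and let $\varphi$ be $e^{-x^2/2}$ or $1/(1+x^2)$. The function $\varphi^{(k)}$ vanishes at infinity and is somewhere positive. It therefore attains a positive maximum at some $u_*$, where $\varphi^{(k+1)}(u_*)=0$. In the two cases we have, respectively,

$$\varphi^{(k+2)}+x\varphi^{(k+1)}+(k+1)\varphi^{(k)}=0,$$

$$(1+x^2)\varphi^{(k+2)}+2(k+2)x\varphi^{(k+1)}+(k+2)(k+1)\varphi^{(k)}=0.$$

Hence $\varphi^{(k+2)}(u_*)<0$. Lemma 6 applies to $B_u(x)=\varphi(x+u)$ with $k'=k+2$, and Lemma 5 finishes the proof. □

In particular, $(n,c)$ always realizes $(n+c,0)$.

## 6 Interaction of Cauchy and Gaussian Components

### 6.1 Five peaks from four components

*Proof of Theorem 2* By (1), we may assume $n+c=4$. Lemma 7 gives $\mathcal P_4\subset\mathcal L(n-1,c-1,0)$. It remains to choose one component of each shape.

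Let $\theta=2\pi/7$ and $p=2\cos\theta$, so that $1.2<p<1.25$. Take the Cauchy component

$$\varphi(x)=\frac1{1-px+x^2}=\sum_{j\ge0}\frac{\sin((j+1)\theta)}{\sin\theta}\,x^j\qquad(|x|<1).$$

The Hermite polynomial $\mathrm{He}_6(t)=t^6-15t^4+45t^2-15$ equals $-4$ at $t^2=11$ and $93$ at $t^2=12$. Fix a positive root $t$ with $11<t^2<12$. Take the Gaussian component

$$g(x)=w\exp\!\big(\sqrt7\,tx-7x^2/2\big)=\sum_j g_jx^j,\qquad g_j=w\,7^{j/2}\,\mathrm{He}_j(t)/j!.$$

Since $\mathrm{He}_5(t)=t(t^4-10t^2+15)>0$, we can choose $w>0$ so that $g_5=1$. The recurrence $(j+1)g_{j+1}=\sqrt7\,t\,g_j-7g_{j-1}$ then gives these Taylor coefficients.

| degree | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $\varphi$ | $-p$ | $-1$ | $0$ | $1$ | $p$ |
| $g$ | $t/\sqrt7$ | $1$ | $0$ | $-1$ | $-\sqrt7\,t/8$ |

Thus $\varphi+g$ has $b_5=b_6=b_7=0$. It has $b_4>0$ because $7p^2<11<t^2$. It has $b_8>0$ because $\sqrt7\,t/8<\sqrt{84}/8<1.2$.

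Put $B_u=\varphi+g\exp(u_0+u_1x+u_2x^2)$ for $u$ near zero. The tangent directions at $u=0$ include $g$, $xg$ and $xg'$. Their coefficients in degrees $5,6,7$ are

$$(1,0,-1),\qquad(g_4,1,0),\qquad(5,0,-7),$$

which are linearly independent.

Apply Lemma 6 with $k=4$ and $k'=8$, taking $T$ to have positive leading coefficient and four strict local minima. For small $\delta$, the analytic function $P_\delta+B_{u_\delta}\in\mathcal L(n,c,0)$ has at least four local minima. It tends to $-\infty$ in both directions, so it has at least five peaks. Lemma 5c) applies. □

### 6.2 One Cauchy component serving many Gaussians

**Lemma 8** *Let $r$ be an integer with $1\le r\le m/25-1$. If $(n,c)$ realizes $(m,s)$, then $(n+r,c+1)$ realizes $(m+r,s+r)$.*

The idea is that a long run of derivatives of a suitable Cauchy component, with signs reversed, forms a positive moment sequence. A quadrature rule cancels these derivatives using $r$ exponentials. Each exponential is then replaced by the flank of a distant Gaussian. That Gaussian counts twice: its flank raises the order of flatness, and its center supplies a peak. Appendix B.1 gives the proof.

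*Proof of the lower bound in Theorem 3* Put $m_0=50+\lceil(25/26)^cn\rceil$. It suffices to prove $M(n,c)\ge2n-m_0$. This follows from (1) if $m_0\ge n$, so assume $m_0<n$.

By Lemma 7, $(m_0,0)$ realizes $(m_0,0)$. Starting at $m=m_0$, apply Lemma 8 with

$$r=\min\{\lfloor m/25\rfloor-1,\ n-m\}$$

until $m=n$. The number of Gaussians used always equals $m$. A step that does not reach $n$ multiplies $m-50$ by at least $26/25$, so the process ends after $c'\le c$ steps. Thus $(n,c')$ realizes $(n,n-m_0)$. Equations (1) and (2) complete the proof. □

The upper bound is proved in Appendix B.3.

### 6.3 One Gaussian serving many Cauchy components

**Lemma 9** *For each $b\ge1$ there is $m_b\ge1$ with the following property. If $(n,c)$ realizes $(m_b,s)$, then $(n+1,c+b)$ realizes $(m_b,s+2b)$.*

Subtracting a long Taylor polynomial makes the derivative of a Cauchy component act as a conjugate pair of poles with an arbitrary residue. These poles can reproduce a rational interpolant that crosses a Gaussian $4b$ times. The flat maximum survives and can be used again. Appendix B.2 gives the proof.

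*Proof of Theorem 4* By Lemma 7, $(0,m_b)$ realizes $(m_b,0)$. Apply Lemma 9 $n$ times and use (2) to obtain the main inequality. Taking $n=1$ and using (1) gives $M(1,c)\ge c+b$ for $c\ge b+m_b$. This proves a).

For b), suppose $c\le Cn$ and fix an integer $b>C$. Put $n_1=\lfloor(c-m_b-b)/b\rfloor$. For large $c$ we have $1\le n_1<n$, and

$$\begin{aligned}M(n,c)&\ge M(n_1,bn_1+m_b)+M(n-n_1,b)\\&\ge2(n+c)-\frac{2c}{b}-\Big(\frac{25}{26}\Big)^bn-O_b(1).\end{aligned}$$

Divide by $n+c$, let $c\to\infty$, and then let $b\to\infty$. □

## References

[1] Wilson, A.G., Adams, R.P.: Gaussian process kernels for pattern discovery and extrapolation. In: ICML, pp. 1067–1075 (2013)

[2] Zhang, Y., Zhao, C., He, Y., Hua, C.: A Bayesian framework coupling categorical and continuous variables for accelerated catalyst discovery. Manuscript

[3] Silverman, B.W.: Using kernel density estimates to investigate multimodality. Journal of the Royal Statistical Society B **43**, 97–99 (1981)

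[4] Carreira-Perpiñán, M.Á., Williams, C.K.I.: On the number of modes of a Gaussian mixture. In: Scale Space Methods in Computer Vision, LNCS 2695 (2003)

[5] Améndola, C., Engström, A., Haase, C.: Maximum number of modes of Gaussian mixtures. Information and Inference **9** (2020). arXiv:1702.05066

[6] Nguyen, H.D.: Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531 (2026)

[7] Došlá, Š.: Conditions for bimodality and multimodality of a mixture of two unimodal densities. Kybernetika **45** (2009)

[8] Gabrielov, A., Novikov, D., Shapiro, B.: Mystery of point charges. Proceedings of the London Mathematical Society **95**, 443–472 (2007)

[9] Chihara, T.S.: An Introduction to Orthogonal Polynomials. Gordon and Breach (1978)

[10] Baker, G.A., Graves-Morris, P.: Padé Approximants, 2nd edn. Cambridge University Press (1996)

[11] Karlin, S.: Total Positivity, vol. I. Stanford University Press (1968)

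[12] Kalai, A.T., Moitra, A., Valiant, G.: Efficiently learning mixtures of two Gaussians. In: STOC (2010)

## Appendix A Classical Tools and Related Work

**Quadrature [9].** Let $\Lambda$ be a linear functional on real polynomials with $\Lambda(p^2)>0$ for every nonzero $p$ of degree at most $r$. There are distinct real nodes $\rho_1,\dots,\rho_r$ and weights $\lambda_i>0$ such that

$$\sum_i\lambda_i\rho_i^j=\Lambda(\rho^j)\quad(0\le j<2r),\qquad\sum_i\lambda_i\rho_i^{2r}<\Lambda(\rho^{2r}).$$

**Laguerre recurrence [9].** The orthonormal polynomials $\ell_i$ for the weight $\rho^\kappa e^{-\rho}$ on $(0,\infty)$, taken with positive leading coefficients, satisfy

$$\rho\,\ell_i=\beta_{i+1}\ell_{i+1}+(2i+\kappa+1)\ell_i+\beta_i\ell_{i-1},\qquad\beta_i=\sqrt{i(i+\kappa)}.$$

**Padé approximation [10].** There is a unique pair of polynomials with $\deg N\le b-1$, $\deg D\le b$, $D(0)=1$ and $D(y)e^{-y}-N(y)=O(y^{2b})$. Its denominator is

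$$D(y)=\sum_{j=0}^b\binom bj\frac{(2b-1-j)!}{(2b-1)!}\,y^j.$$

**Variation diminishing [11].** Convolution with a Gaussian density does not increase the number of sign changes of a piecewise continuous function of polynomial growth.

**Attribution.** Unfolding a degenerate critical point, as in Lemma 6, is a standard device. The induction in Appendix B.3 extends the argument for Gaussians in [4, 12] to polynomial prefactors. We recall the duality and index argument of Appendix B.4 from recent work on the conjecture in [8], we believe by G. Oliveira, but cannot supply a verified reference. We claim no credit for it, and Theorems 2–4 do not depend on it.

## Appendix B Technical Proofs

### B.1 Proof of Lemma 8

Put $k=2m$, $a=k+r+1$ and $\gamma=3\pi/(2a)$. The hypothesis gives $(r+1)/a\le1/51$. We use the Cauchy component $\varphi(x)=\gamma/((1-x)^2+\gamma^2)$. For $x<1$,

$$\varphi(x)=\int_0^\infty e^{-(1-x)\rho}\sin(\gamma\rho)\,d\rho.$$

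Define

$$\Lambda(p)=-\int_0^\infty p(\rho)\,\rho^ke^{-\rho}\sin(\gamma\rho)\,d\rho,$$

so that $\Lambda(\rho^j)=-\varphi^{(k+j)}(0)$.

**Positivity.** We claim that, for nonzero $p$,

$$\Lambda(p^2)>0\ \text{ if }\deg p\le r,\qquad\Lambda(\rho p^2)>0\ \text{ if }\deg p\le r-1. \tag{B1}$$

Let $(\kappa,d)$ be $(k,r)$ in the first case and $(k+1,r-1)$ in the second. In both cases $a=\kappa+d+1$. Write $\|\cdot\|$ for the norm of $L^2(\rho^\kappa e^{-\rho}d\rho)$.

On $\ell_0,\dots,\ell_d$, multiplication by $\rho-a$ has diagonal coefficients $2i-d$. Its off-diagonal coefficients are at most $\beta_{d+1}=\sqrt{(d+1)a}$. Hence

$$\|(\rho-a)p\|\le\big(d+2\sqrt{(d+1)a}\big)\|p\|\le\Big(\frac1{51}+\frac2{\sqrt{51}}\Big)a\|p\|<0.3\,a\|p\|.$$

Also,

$$-\sin(\gamma\rho)=\cos(\gamma(\rho-a))\ge1-\tfrac12\gamma^2(\rho-a)^2.$$

The relevant expression in (B1) is therefore at least $\big(1-\tfrac12(0.45\pi)^2\big)\|p\|^2$. This is positive because $0.45\pi<\sqrt2$.

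**Cancellation.** Take the quadrature rule $(\lambda_i,\rho_i)_{i\le r}$ for $\Lambda$. If $l_i$ is the $i$th Lagrange polynomial of the nodes, then $\lambda_i\rho_i=\Lambda(\rho l_i^2)>0$. Thus all nodes are positive.

Now regard $u=(\lambda_i,\rho_i)_{i\le r}$ as a variable, and put

$$B_u(x)=\varphi(x)+\sum_{i=1}^r\lambda_i\rho_i^{-k}e^{\rho_ix}.$$

Then

$$B_u^{(k+j)}(0)=\sum_i\lambda_i\rho_i^j-\Lambda(\rho^j).$$

At the quadrature rule, this vanishes for $0\le j<2r$ and is negative for $j=2r$. The Jacobian of the first $2r$ expressions is a confluent Vandermonde matrix with some columns multiplied by the $\lambda_i$, so it is invertible.

We can therefore move to a nearby $u_*$ at which the expression for $j=0$ is positive, those for $0<j<2r$ vanish, and the one for $j=2r$ is still negative. The hypotheses of Lemma 6 hold with $k'=k+2r$. By Lemma 5, it remains to show that

$$P+B_u\in\mathcal L(n+r,c+1,s+r)\qquad\text{for }P\in\mathcal P_k\text{ and }u\text{ near }u_*. \tag{B2}$$

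**Replacing exponentials by Gaussians.** Write $w_i=\lambda_i\rho_i^{-k}>0$ and set

$$h_H(x)=P(x)+\varphi(x)+\sum_iw_i\exp\!\Big(\rho_ix-\frac{\rho_i^2x^2}{4H}\Big).$$

Then $h_H\in\mathcal L(n+r,c+1,s)$, and $h_H\to P+B_u$ locally uniformly as $H\to\infty$. At $x=2Hy$, the $i$th Gaussian equals

$$w_i\exp\!\big(H-H(1-\rho_iy)^2\big).$$

Choose disjoint compact intervals $J_i\subset(0,\infty)$ with $1/\rho_i$ in the interior of $J_i$. At the endpoints of $2HJ_i$ we have $h_H=O(e^{(1-\eta)H})$ for some $\eta\in(0,1)$. In contrast, $h_H(2H/\rho_i)\ge w_ie^H-O(H^k)$.

For each $R$, these $r$ intervals are therefore $R$-bumps when $H$ is large. Lemma 5b) proves (B2). □

### B.2 Proof of Lemma 9

**A model with $4b$ sign changes.** We seek $N,D$ with $\deg N\le b-1$, $\deg D\le b$ and $D(0)=1$, such that $D(y)e^{-y}-N(y)$ vanishes at $y=\eta,2\eta,\dots,2b\eta$.

Written using divided differences, this is a square linear system depending continuously on $\eta$. At $\eta=0$ it is the nonsingular Padé system. For small $\eta>0$, it therefore has a solution in which all $b+1$ coefficients of $D$ are positive.

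The $b$th derivative of $De^{-y}-N$ is $e^{-y}$ times a polynomial of degree $b$. By Rolle's theorem, $De^{-y}-N$ has at most $2b$ real zeros counted with multiplicity. The prescribed zeros are thus simple, and

$$e^{-x^2}-N(x^2)/D(x^2)$$

has $4b$ sign changes.

The rational term has no real poles and vanishes at infinity. Perturb its real coefficients so that it has $2b$ simple nonreal poles with nonzero residues. Subtracting a small constant and taking partial fractions, we obtain

$$\Psi(x)=-A+e^{-x^2}+\sum_{q=1}^b\operatorname{Im}\frac{\omega_q}{z_q-x},$$

where $A>0$, $\operatorname{Im}z_q>0$ and $\omega_q\ne0$. This function has at least $4b$ sign changes, of which at least $2b$ are from positive to negative.

**The remainder operator.** Let $m\to\infty$, and put $K=2m-1$, $L=K^{3/4}$ and $\kappa=K/L$. For a real-analytic $h$, let $T_h$ be the Taylor polynomial of $h'$ of degree $K-1$ at $-L$. Define the real-analytic function

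$$Sh(x)=\frac{h'(x)-T_h(x)}{(x+L)^K}.$$

We obtain each nonconstant term of $\Psi$ as a limit of $S$ applied to a component of positive weight.

**Cauchy terms.** For $\operatorname{Im}z>0$, the function $\varphi_z(x)=\operatorname{Im}\,(x-z)^{-1}$ is a Cauchy component. The Taylor remainder of $(z-x)^{-1}$ at $-L$, divided by $(x+L)^K$, is $(z+L)^{-K}(z-x)^{-1}$. Differentiating in $z$ gives

$$S\varphi_z(x)=\operatorname{Im}\left[-K(z+L)^{-K-1}\left(\frac1{z-x}+\frac{z+L}{K(z-x)^2}\right)\right].$$

As $z$ moves vertically near $z_q$, the angle $(K+1)\arg(z+L)$ changes at a rate asymptotic to $\kappa\to\infty$. There are consequently $z_q'=z_q+O(1/\kappa)$ and $w_q>0$ such that

$$-w_qK(z_q'+L)^{-K-1}=\omega_q.$$

Since $L/K\to0$, the function $S(w_q\varphi_{z_q'})$ converges uniformly on $\mathbb R$ to $\operatorname{Im}\big(\omega_q/(z_q-x)\big)$.

**Gaussian term.** Take $g(x)=\kappa^{-1}L^Ke^{\kappa x-x^2}$. Since $K/L^2\to0$,

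$$\frac{g'(x)}{(x+L)^K}=\Big(1-\frac{2x}\kappa\Big)e^{\kappa x-x^2}\Big(1+\frac xL\Big)^{-K}\to e^{-x^2}$$

locally uniformly.

On the complex circle $|\zeta+L|=L/4$ we have $\operatorname{Re}(\kappa\zeta-\zeta^2)\le-L^2/2$. By Cauchy's estimate, the $j$th Taylor coefficient of $g'$ at $-L$ has modulus at most

$$4L^{K+1}e^{-L^2/2}(4/L)^j.$$

It follows that both $|Sg(-L)|$ and $\sup_{|x|\le L/2}|T_g(x)|/(x+L)^K$ are at most $4LK\,4^Ke^{-L^2/2}$. This tends to zero because $L^2=K^{3/2}$. Hence $Sg\to e^{-x^2}$ locally uniformly, and $Sg(-L)\to0$.

**Assembly.** Define $h$, up to a constant, by

$$h'(x)=(x+L)^K\Big[-A+Sg(x)+\sum_qS(w_q\varphi_{z_q'})(x)\Big].$$

Then $h$ is a member of $\mathcal P_{2m}$ plus one Gaussian and $b$ Cauchy components. The bracket converges locally uniformly to $\Psi$, and its value at $-L$ tends to $-A$.

Fix $m=m_b$ sufficiently large; this choice depends only on $b$. Then $h$ has at least $2b$ peaks in $(-L,\infty)$, and for some $A'>0$,

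$$h(x)-h(-L)=-A'(x+L)^{2m}+O(|x+L|^{2m+1}).$$

**Recovering the polynomial.** Let $T=\sum_jT_jx^j\in\mathcal P_{2m}$. By Lemma 5a), we may assume $T_{2m}=-A'$. Put

$$h_\delta(x)=\delta^{-2m}\big(h(\delta x-L)-h(-L)\big)+\sum_{j<2m}T_jx^j.$$

This is again a member of $\mathcal P_{2m}$ plus one Gaussian and $b$ Cauchy components. It therefore belongs to $\mathcal L(n+1,c+b,s)$. As $\delta\downarrow0$, we have the locally uniform limits

$$h_\delta\to T,\qquad\delta^{2m}h_\delta\big((y+L)/\delta\big)\to h(y)-h(-L).$$

By the second limit, $2b$ peaks of $h$ give disjoint bumps of $h_\delta$ at distance of order $\delta^{-1}$ and with height of order $\delta^{-2m}$. Lemma 5b) yields $T\in\mathcal L(n+1,c+b,s+2b)$. □

### B.3 Proof of the upper bound in Theorem 3

Let $G_v$ denote the centered Gaussian density of variance $v$.

**Lemma 10** *Let $P_0\ne0$ and $P_1,\dots,P_n$ be real polynomials, with $\deg P_i<2d$ for $i\ge1$. Then*

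$$F(x)=P_0(x)+\sum_{i=1}^nP_i(x)G_{v_i}(x-\mu_i)$$

*has at most $\deg P_0+2dn$ sign changes.*

*Proof* We use induction on $n$, the case $n=0$ being clear. An upper bound on sign changes passes to pointwise limits. We may thus assume that $v=v_n$ is strictly the smallest variance.

Write the $i$th Gaussian term as $\widetilde P_i(\partial)G_{v_i}(x-\mu_i)$, with $\deg\widetilde P_i<2d$. Convolution with $G_v$ is a degree-preserving bijection on polynomials. Hence

$$F=G_v*\big(F_1+\widetilde P_n(\partial)\delta_{\mu_n}\big),$$

where $F_1$ has the form in the statement, with $n-1$ Gaussian terms and a polynomial part of degree $\deg P_0$. It is analytic, nonzero and independent of $\mu_n$. Perturbing $\mu_n$, we may assume $F_1(\mu_n)\ne0$.

Delete the distribution at $\mu_n$. On $[\mu_n,\mu_n+\eta]$, replace $F_1$ by a function with $2d$ equal-width steps whose moments of order below $2d$ equal those of the deleted distribution. Such a step function exists, since a polynomial of degree below $2d$ with zero integral over every step has $2d$ zeros and so vanishes. By scaling, the step function has $L^1$ norm $O(\eta^{1-2d})$.

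Call the modified function $F_\eta$. Taylor's theorem gives $G_v*F_\eta\to F$ pointwise as $\eta\downarrow0$. For small $\eta$, the steps are inserted inside an interval on which $F_1$ has constant sign. They add an even number of sign changes, at most $2d+1$, and therefore at most $2d$. Variation diminishing and the induction hypothesis complete the proof. □

Let $f$ be an $(n,c)$-mixture with $c\ge1$, and put $D(x)=\prod_q((x-x_q)^2+\gamma_q^2)$. The function $D^2f'$ has the form in Lemma 10, with $\deg P_0=4c-3$ and $2d=4c+2$. If $f$ has $p$ peaks, then $f'$ has at least $2p-1$ sign changes. Thus

$$2p-1\le4c-3+(4c+2)n,$$

which is the required bound. □

### B.4 Proof of Proposition 1

The lower bounds follow from (1). For a Gaussian mixture, apply Lemma 10 to $f'+\varepsilon$ with $d=1$, and let $\varepsilon\to0$. This gives at most $n$ peaks.

For a Cauchy mixture, merge identical shapes, so that the points $z_q=x_q+i\gamma_q$ are distinct. The derivative $f'$ is a nontrivial combination of the $2c$ functions $|x-z_q|^{-4}$ and $x|x-z_q|^{-4}$.

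Suppose $f'$ has distinct real zeros $t_1,\dots,t_{2c}$. The corresponding evaluation matrix is singular, so there is a nonzero real vector $(\nu_j)$ with

$$\sum_j\frac{\nu_j}{|t_j-z_q|^4}=\sum_j\frac{\nu_jt_j}{|t_j-z_q|^4}=0\qquad(1\le q\le c).$$

The planar function $U(z)=\sum_j\nu_j|z-t_j|^{-2}$ then has the $2c$ critical points $z_q,\bar z_q$. We show that it has at most $2c-1$.

For $z=x+iy$,

$$yU=\operatorname{Im}\sum_j\frac{\nu_j}{t_j-z},\qquad y\,\Delta U+2U_y=0. \tag{B3}$$

In polar coordinates, the gradient of $r^\alpha\psi(\theta)$ is $r^{\alpha-1}e^{i\theta}(\alpha\psi+i\psi')$. Suppose $\alpha\ne0$ and $\psi$ has exactly $2p$ zeros, all simple. Then this gradient is nonzero and has winding number $1-p\operatorname{sgn}\alpha$. By (B3), the leading nonconstant terms of $U$ are nonzero multiples of the following.

| Location | Leading term | Winding number |
|---|---|---|
| Critical point off the real axis | $r^p\cos(p\theta-\theta_0)$, $p\ge2$ | $1-p$ |
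| Critical point on the real axis | $r^p\sin((p+1)\theta)/\sin\theta$, $p\ge2$ | $1-p$ |
| $t_j$ with $\nu_j\ne0$ | $r^{-2}$ | $1$ |
| Infinity | $r^{-p-2}\sin((p+1)\theta)/\sin\theta$, $p\ge0$ | $1+p$ |

These expansions show that the critical points are isolated and finite in number, say $Z$. The winding number on a large circle is the sum of the local winding numbers, so $1\le2c-Z$. This is the desired contradiction.

Hence $f'$ has at most $2c-1$ zeros, and $f$ has at most $c$ peaks. □
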